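# The Limits of Minimum Support as a Mechanism for Generalization in Association Rule Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimum support threshold is meant to keep a rule-based classifier from overfitting. Rudin, Letham, Kogan and Madigan (2012) state a margin bound according to which it does so however many rules are allowed. We show by example that this bound fails for binary classification, and we determine what the threshold does guarantee.

Consider the max confidence classifier with $m$ training baskets, threshold $\theta\le m/10$, and $d\ge m/\theta$ allowed itemsets, including the empty one. Fix a small margin, let $m$ be large, and put $L=\ln(e+d\theta/m)$. While $L$ is below a constant multiple of $\theta$, the worst-case expected excess of the true error over the empirical margin loss has order $\min\{\sqrt{L/\theta},\sqrt m/\theta\}$. Once $L$ exceeds a larger multiple of $\theta$, it has constant order. When the true error is also measured by the margin loss, we find the order for every $d$. At $\theta=m/10$ it is $\min\{1,(\ln\ln d)/\sqrt m+(\ln d)/m\}$. Upper and lower bounds agree up to factors depending only on the margin.

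**Keywords:** association rules, minimum support, algorithmic stability, lower bounds, anti-concentration

## 1. Introduction

Suppose that a grocer wants to predict from the contents of a basket whether the customer will order again. A simple method is to list the rules that apply to the basket, such as *coffee and filters* $\to$ *orders again*, and follow the one that was most accurate on past data. A rule seen only twice can be accurate by luck, so the grocer first discards all rules seen fewer than $\theta$ times. We ask how much protection this step provides.

Rudin et al. (2012), abbreviated RLKM below, proposed an answer. They argued that the resulting algorithm has uniform stability of order $1/\theta$. From this they obtained a generalization bound of order $\sqrt m/\theta$ for $m$ training baskets, with no dependence on the number of rules.

That argument overlooks rules whose support lies exactly at the threshold. One basket can switch such a rule on, and the rule can then be used to classify that same basket. We show that this effect can produce zero empirical margin loss together with constant true error, even if every rule in use is supported by a tenth of the data.

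Our main contribution is the exact order of the effect in expectation, for binary classification with a fixed small margin and $\theta\le m/10$. When $\theta$ is much larger than $\sqrt m$, the answer has an unusual shape. As rules are added, the worst-case gap between true and empirical error first grows. It then stops growing at $\sqrt m/\theta$, the order stated by RLKM. It stays there until the logarithm of the number of rules is comparable to $\theta$, and then it rises to a constant. On this plateau the order stated by RLKM is correct in expectation and cannot be improved. Before the plateau it can be improved, and after the plateau it is false.

The plateau has a cause specific to association rules. The support of a rule that predicts a label well rises and falls with the number of training baskets carrying that label. This shared fluctuation moves all such rules across the threshold together, so one basket is rarely decisive. Our main construction uses a large family of rules in which the shared fluctuation cancels.

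Section 2 describes the algorithm. Section 3 states the results, and Section 4 proves them. Section 5 discusses earlier work.

## 2. The Max Confidence, Min Support Classifier

A labeled basket is a pair $z=(x,y)$, where $x$ is a subset of a finite set of items and $y\in\{-1,1\}$. The training set $S$ consists of $m$ independent labeled baskets from one distribution. A collection $A$ of allowed itemsets is fixed in advance. As in the rule generator of RLKM, we always take $\varnothing\in A$.

The support $\#a$ of an itemset $a$ counts the training baskets that contain it. The confidence $\mathrm{Conf}_S(a\to b)$ is the fraction of those baskets with label $b$. We call $a$ *active* if $\#a\ge\theta$. The algorithm gives label $b$ the score
$$F_S(x,b):=\max\{\mathrm{Conf}_S(a\to b):\ a\in A,\ a\subseteq x,\ \#a\ge\theta\},$$
and it predicts the label with the higher score. Its margin at $z$ is
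$$\mathrm{mar}(S,z):=F_S(x,y)-F_S(x,-y).$$
In the notation of RLKM, this is the classifier $\bar f_{S,\theta}$ evaluated with $K_r=0$.

## 3. Generalization

### 3.1 Notation

For $\gamma>0$ let $\varphi(u):=\min\{1,\max\{0,u/\gamma\}\}$. The margin loss at $z$ is $1-\varphi(\mathrm{mar}(S,z))$. Its average over $S$ is $\mathrm{EmpErr}_\gamma$, and its expectation over a fresh basket is $\mathrm{TrueErr}_\gamma$. The probability that a fresh basket has margin at most zero is $\mathrm{TrueErr}$. We study
$$\mathrm{Gap}:=\sup\mathbb E[\mathrm{TrueErr}-\mathrm{EmpErr}_\gamma],\qquad \mathrm{Gap}_\gamma:=\sup\mathbb E[\mathrm{TrueErr}_\gamma-\mathrm{EmpErr}_\gamma].$$
The suprema run over all sets of items, all distributions, and all $A$ with $|A|\le d$. The first difference is the one in the statement of the RLKM bound. The second is the one that a stability argument controls. Clearly $\mathrm{Gap}\le\mathrm{Gap}_\gamma$.

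**Standing assumptions.** In every result, $0<\gamma\le1/4$, $\theta$ is an integer with $1\le\theta\le m/10$, $d\ge2$, and $m$ exceeds a constant depending only on $\gamma$. We write
$$D:=d\theta/m,\qquad L:=\ln(e+D).$$
If each of $d$ itemsets has expected support $\theta$, then a basket contains $D$ of them on average.

The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbol $\asymp$ denotes equality up to such constants, and $\asymp_\gamma$ lets them depend on $\gamma$.

### 3.2 Failure of the Stability Bound

Theorem 5 and Corollary 6 of RLKM assert that, for every $A$, with probability at least $1-\delta$,
$$\mathrm{TrueErr}\le\mathrm{EmpErr}_\gamma+\frac4{\gamma\theta}+\Big(\frac{8m}{\gamma\theta}+1\Big)\sqrt{\frac{\ln(1/\delta)}{2m}}.\tag{1}$$
The proof reuses their Lemma 12, which bounds the best score after a basket is deleted by examining the rule that was best before the deletion. This is valid for their adjusted confidence algorithm. Under a hard threshold, however, that rule may have become inactive.

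**Theorem 1** *(Counterexamples) Each of the following occurs for some distribution, with $A$ consisting of $\varnothing$ and the single items.*

*(a) $|A|\le m^{3\theta}+1$, and with probability at least $1-2/m$ we have $\mathrm{EmpErr}_\gamma=0$ and $\mathrm{TrueErr}\ge0.3$.*

*(b) $|A|=m+1$, and with probability at least $c/\sqrt\theta$ we have $\mathrm{EmpErr}_\gamma=0$ and $\mathrm{TrueErr}\ge1/7$.*

Both parts contradict (1) for $\theta=\lfloor m/10\rfloor$ and $\delta=1/m$. Part (b) shows that the logarithmic dependence on $1/\delta$ fails with only $m+1$ itemsets. We therefore work with expectations from now on.

### 3.3 Sharp Rates

**Theorem 2** *(Plateau and Breakdown) There are absolute constants $c_0,C_0,\gamma_0>0$ with the following properties.*

*(a) If $L\le c_0\gamma^2\theta$, then*
$$\mathrm{Gap}\asymp_\gamma\min\{1,D\}\cdot\min\Big\{\sqrt{\frac L\theta},\ \frac{\sqrt m}\theta\Big\}.$$

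*(b) If $\gamma\le\gamma_0$, $D\ge1$ and $L\ge C_0\gamma^2\theta$, then $\mathrm{Gap}\ge c\min\{1,\sqrt{L/\theta}\}$. In particular, $\mathrm{Gap}\asymp_\gamma1$.*

The margin loss also registers small changes in confidence, and this leads to a different rate.

**Theorem 3** *(Rate for the Margin Loss) For all $d\ge2$,*
$$\mathrm{Gap}_\gamma\asymp_\gamma\min\{1,D\}\cdot\min\bigg\{1,\ \frac{\sqrt m}\theta\ln\Big(1+\sqrt{\frac{\theta L}m}\Big)+\frac L\theta\bigg\}.$$
*The upper bound holds with constant $C/\gamma$.*

Substituting the threshold that RLKM use as their example gives the following.

**Corollary 4** *(Ten Percent Support) Let $\theta=\lfloor m/10\rfloor$ and $d\ge16$. Then*
$$\mathrm{Gap}_\gamma\asymp_\gamma\min\Big\{1,\ \frac{\ln\ln d}{\sqrt m}+\frac{\ln d}m\Big\}.$$
*Moreover, $\mathrm{Gap}\asymp_\gamma1/\sqrt m$ if $\ln d\le c\gamma^2m$, while $\mathrm{Gap}\ge c\gamma$ if $\gamma\le\gamma_0$ and $\ln d\ge C\gamma^2m$.*

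**Note 1** *(on weaker notions of stability):* Uniform stability of order $1/\theta$ would give an expected gap of order $1/\theta$. Theorem 3 gives at least order $1/\sqrt\theta$ as soon as $d\ge m/\theta$. No notion of stability that bounds the expected gap can therefore recover the rate $1/\theta$ for this algorithm.

**Note 2** *(on the worst-case distributions):* Our lower bounds use only rules with at most one item on the left. They use many items, and they are tuned to $m$ and $\theta$. The next result shows that tuning to $\theta$ is unavoidable. It also provides a simple repair.

**Proposition 5** *(Random Threshold) Draw the threshold uniformly from $\{\theta+1,\dots,2\theta\}$, independently of the data. Then, for every $A$ and every distribution,*
$$\mathbb E[\mathrm{TrueErr}_\gamma-\mathrm{EmpErr}_\gamma]\le\frac6{\gamma\theta}.$$

### 3.4 Summary of Bounds

For fixed $\gamma\le\gamma_0$ and $\theta$ much larger than $\sqrt m$, Theorem 2 gives four regimes.

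| Size of the rule set | Order of $\mathrm{Gap}$ |
|---|---|
| $d\le m/\theta$ | $d\sqrt\theta/m$ |
| $d\ge m/\theta$ and $L\le m/\theta$ | $\sqrt{L/\theta}$ |
| $m/\theta\le L\le c_0\gamma^2\theta$ | $\sqrt m/\theta$ |
| $L\ge C_0\gamma^2\theta$ | $1$ |

The breakdown is located at $L\asymp\gamma^2\theta$. We do not describe the transition between the last two rows.

## 4. Proofs

Put $n=m-1$ and $k=\theta-1$. Let $T$ be a sample of size $n$, and let $z=(x,y)$ and $z'=(x',y')$ be two further independent labeled baskets. Write $T+z$ for $T$ with $z$ added, and set
$$\mu:=\mathrm{mar}(T+z,z),\qquad\mu':=\mathrm{mar}(T+z',z).$$
These are the margins at a training basket and at a test basket. By symmetry,
$$\begin{aligned}\mathbb E[\mathrm{TrueErr}_\gamma-\mathrm{EmpErr}_\gamma]&=\mathbb E[\varphi(\mu)-\varphi(\mu')],\\ \mathbb E[\mathrm{TrueErr}-\mathrm{EmpErr}_\gamma]&=\mathbb E[\varphi(\mu)-\mathbb 1_{[\mu'>0]}].\end{aligned}\tag{2}$$
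Let $p_a:=P(a\subseteq x)$. With supports computed on $T$,
$$P(a\subseteq x,\ \#a=k)=p_a\,P(\mathrm{Bin}(n,p_a)=k)=\frac\theta m\,P(\mathrm{Bin}(m,p_a)=\theta).\tag{3}$$

We use two standard facts about $X\sim\mathrm{Bin}(N,q)$ with mean $v$.

- *Chernoff bound.* Both $P(X\ge u)$ for $u\ge v$ and $P(X\le u)$ for $u\le v$ are at most $\exp(-(u-v)^2/(2\max\{u,v\}))$.
- *Local bounds*, from Stirling's formula. If $q\le1/2$ and $v\ge1$, then $P(X=i)\le C/\sqrt v$ for all $i$, and $P(X=v)\ge c/\sqrt v$ if $v$ is an integer. Also, $P(X=i)\ge c_H/\sqrt v$ for integers with $|i-v|\le H\sqrt v$, provided $v$ is large in terms of $H$.

### 4.1 The Counterexamples

Call an instance *one-sided* if $P(y=1)=1/3$, all negative baskets are empty, and $A$ consists of $\varnothing$ and the single items. Call a sample *balanced* if its fraction $\hat\pi$ of positive labels lies in $[1/4,3/8]$. A sample of size $m$ fails to be balanced with probability at most $2e^{-cm}$. Call a basket *covered* if it contains an active item.

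Consider a balanced sample from a one-sided instance. Negative baskets have margin $1-2\hat\pi\ge1/4$. Covered positive baskets have margin $\hat\pi\ge1/4$. Uncovered positive baskets have margin $2\hat\pi-1<0$. Hence
$$\text{both losses equal }\mathbb 1_{[y=1\text{ and }x\text{ is not covered}]}.\tag{4}$$

**Proof** *(Of Theorem 1)* Both instances are one-sided.

(a) The items are the $\theta$-element subsets of $\{1,\dots,m^3\}$. A positive basket draws an index uniformly and contains all items that include this index. With probability at least $1-2/m$, the sample is balanced and no index is drawn twice. An item is then active exactly when all its indices were drawn. At least $m/4\ge\theta$ indices were drawn, so every positive training basket is covered. A fresh positive basket is covered only if its index was drawn. By (4), $\mathrm{EmpErr}_\gamma=0$ and $\mathrm{TrueErr}\ge(1-m^{-2})/3$.

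(b) There are $m$ items. With probability $\theta/m$, the basket is positive and contains every item. The remaining positive mass is spread uniformly over the one-item baskets. With probability at least $c/\sqrt\theta$, the sample is balanced and has exactly $\theta-1$ full baskets. An item is then active exactly when its one-item basket was drawn. The number of active items is between $1$ and $3m/8$, and every positive training basket is covered. By (4), $\mathrm{EmpErr}_\gamma=0$ and $\mathrm{TrueErr}\ge(\frac13-\frac1{10})\frac58>\frac17$. ■

### 4.2 Upper Bounds

We first reduce the problem to the probability that a certain largest support equals $k$. We then bound that probability in two ways, in Lemmas 7 and 8. Ties between itemsets are broken by a fixed ordering.

For $1\le j\le n$, let $G_j^b$ be the largest value of $\mathrm{Conf}_T(a\to b)$ over $a\in A$ with $a\subseteq x$ and support at least $j$ in $T$. For $\theta\ge2$ define
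$$\Delta:=\sum_{b=\pm1}\int_{3/8}^1\mathbb 1_{[G^b_\theta\le t<G^b_k]}\,dt.$$

**Lemma 6** *(Effect of One Basket) Let $\theta\ge2$. For every labeled basket $\zeta$,*
$$G^b_\theta-1/\theta\le F_{T+\zeta}(x,b)\le G^b_k+1/\theta.$$
*If $\zeta$ contains an itemset attaining $G^b_k$, and in particular if $\zeta=z$, then $F_{T+\zeta}(x,b)\ge G_k^b-1/\theta$. After clipping to $[-1/4,1/4]$, the margins $\mathrm{mar}(T+\zeta,z)$ for different $\zeta$ differ by at most $\Delta+4/\theta$.*

**Proof** Adding a basket raises each support by at most one. It changes the confidence of an itemset with $\#a\ge1$ by at most $1/(\#a+1)$. This gives the first two claims.

The empty itemset shows that the two scores sum to at least one. If one score is below $3/8$, the other therefore exceeds $5/8$. So replacing each score $F$ by $\max\{F,3/8\}$ leaves the clipped margin unchanged. The last claim follows because $\Delta=\sum_b(\max\{G_k^b,3/8\}-\max\{G_\theta^b,3/8\})$. ■

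Since $\gamma\le1/4$, clipping does not affect $\varphi$. Thus
$$|\varphi(\mu)-\varphi(\mu')|\le(\Delta+4/\theta)/\gamma.\tag{5}$$

**Proof** *(Of Proposition 5)* At threshold $j$ we have $\Delta\le\sum_b(G^b_{j-1}-G^b_j)$. The sum over $j=\theta+1,\dots,2\theta$ telescopes and is at most $2$. Average (5) over these thresholds and use (2). ■

The next lemma is a binomial version of an argument of Chernozhukov, Chetverikov and Kato (2015).

**Lemma 7** *(Anti-Concentration of the Largest Count) Draw $N$ independent points from one distribution. For each set $a$ in a finite family, let $q_a\le2/3$ be its probability, $U_a$ the number of points in it, and $u_a\ge u>0$ an integer. Then*
$$P\big(\max_a(U_a-u_a)=0\big)\le\frac3u\,\mathbb E\max_a(U_a-Nq_a)_+.$$

**Proof** We may discard sets with $q_a=0$ or $u_a>N$. Let $I$ be the first maximizer of $U_a-u_a$, and let $g_a(i):=P(I=a\mid U_a=i)$.

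Take a random sample point outside $a$ and replace it by a fresh point conditioned to lie in $a$. This turns the law of the sample given $U_a=i$ into its law given $U_a=i+1$. It raises $U_a$ by one and every other count by at most one, so it preserves the event $I=a$. Hence $g_a$ is nondecreasing.

It follows that $(g_a(U_a)-g_a(u_a))\mathbb 1_{[U_a\ge u_a]}$ is a nondecreasing function of $U_a$, and so has nonnegative covariance with $U_a$. Therefore
$$\begin{aligned}\mathbb E\big[(U_a-Nq_a)\mathbb 1_{[I=a,\,U_a\ge u_a]}\big]&\ge g_a(u_a)\,\mathbb E\big[(U_a-Nq_a)\mathbb 1_{[U_a\ge u_a]}\big]\\&=u_a(1-q_a)\,P(I=a,\,U_a=u_a).\end{aligned}$$
The equality is de Moivre's identity. It follows by telescoping, since $(i-Nq_a)P(U_a=i)=h(i)-h(i+1)$ for $h(i)=i(1-q_a)P(U_a=i)$. Summing over $a$ completes the proof. ■

For a family $B$ of itemsets, a label $b$ and a level $t$, define
$$W:=\max\{\#a:\ a\in B,\ \#a\ge1,\ \mathrm{Conf}(a\to b)>t\},$$
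with $W=0$ if no itemset qualifies. The following lemma produces the plateau. The size of $B$ enters its hypothesis but not its conclusion.

**Lemma 8** *(Anti-Concentration from the Label Count) Let $\pi:=P(y=b)$, $t\in[3/8,1)$, $s:=t-\pi>0$ and $k\ge2$. If $B$ is nonempty and $s^2k\ge100\ln(k|B|)$, then*
$$P(W(T)=k)\le\frac{2+8\sqrt{\pi n}}{sk}.$$

**Proof** For $j\ge0$, let $P_j$ be the probability that $W=k+j$ in a sample of size $n+j$. We derive a recursion for $P_j$.

Put $n'=n+j$, $k'=k+j$ and $f=\mathbb 1_{[W\ge k'+1]}$. Let $T'$ be a sample of size $n'$, and let $\zeta$ be a fresh labeled basket. Let $\chi$ indicate that $\zeta$ has label $b$, and let $\nabla f:=f(T'+\zeta)-f(T')$.

By independence, $\mathbb E[(\chi-\pi)f(T')]=0$. By exchangeability, $\mathbb E[(\chi-\pi)f(T'+\zeta)]$ is unchanged if $\chi$ is replaced by the fraction of labels $b$ in $T'+\zeta$. The Cauchy–Schwarz inequality then gives
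$$(1-\pi)\,\mathbb E[\chi\nabla f]-\pi\,\mathbb E[(1-\chi)\nabla f]\le\sqrt{\pi(1-\pi)/n'}.\tag{6}$$

*Baskets with label $b$.* Adding one lowers no support and no confidence for $b$, so $\nabla f\ge0$. Moreover, $\nabla f=1$ if $W(T')=k'$ and $\zeta$ contains the itemset attaining $W(T')$. That itemset occurs with label $b$ more than $tk'$ times in $T'$.

By the Chernoff bound, the probability that some $a\in B$ occurs this often with label $b$ although $n'P(a\subseteq x,y=b)<(1-s/4)tk'$ is at most $|B|e^{-s^2tk'/32}\le1/k$. Hence
$$\mathbb E[\chi\nabla f]\ge(P_j-1/k)(1-s/4)\,tk'/n'.$$

*Baskets with the other label.* Suppose $\chi=0$ and $\nabla f=1$. The itemset attaining $W(T'+\zeta)$ still has confidence above $t$ in $T'$, so its support in $T'$ is at most $k'$. Thus $W(T'+\zeta)=k'+1$, and $\zeta$ is one of the fewer than $(1-t)(k'+1)$ baskets with label $-b$ that contain this itemset. By exchangeability,
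$$\mathbb E[(1-\chi)\nabla f]\le P_{j+1}\frac{(1-t)(k'+1)}{n'+1}\le P_{j+1}(1-t)\Big(1+\frac1k\Big)\frac{k'}{n'}.$$

*The recursion.* Put $\eta:=s/(t(1-\pi))\in[s,1]$, so that $\pi(1-t)/(t(1-\pi))=1-\eta$. The hypothesis implies $1/k\le s/4$. Hence $(1-\eta)(1+1/k)/(1-s/4)\le1-\eta/2$. We also have $\sqrt{n'}/k'\le\sqrt n/k$ and $t(1-s/4)\ge1/4$. Substituting the two estimates into (6) gives
$$P_j\le\Big(1-\frac\eta2\Big)P_{j+1}+\frac1k\Big(1+4\sqrt{\frac{\pi n}{1-\pi}}\Big).$$
Iterate from $j=0$, using $P_j\le1$ and $1/\eta\le(1-\pi)/s$. ■

We now combine the two lemmas. Write $\pi_b:=P(y=b)$ and $Q_b(t):=P(G_\theta^b\le t<G_k^b)$.

Call $a$ *typical* if $\theta/2\le mp_a\le2\theta$. Let $\mathcal U$ be the event that some $a\in A$ that is not typical has $a\subseteq x$ and support $k$ in $T$. By (3) and the Chernoff bound,
$$P(\mathcal U)\le De^{-\theta/8}\le1/\theta\qquad\text{if }L+\ln\theta\le\theta/8.\tag{7}$$

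**Lemma 9** *(Probability of a Jump) There are absolute constants $c_1,C_1>0$ with the following property. Suppose $L+\ln\theta\le c_1\theta$, and put $s_1:=C_1\sqrt{(L+\ln\theta)/\theta}$. Then, for $t\in[3/8,1)$,*
$$Q_b(t)\le C\sqrt{L/\theta},\qquad\text{and}\qquad Q_b(t)\le\frac{C\sqrt m}{\theta\,|t-\pi_b|}\quad\text{if }|t-\pi_b|\ge s_1.$$

**Proof** Let $B$ be the family of typical itemsets of $A$ contained in $x$. It is independent of $T$, and $\mathbb E|B|\le2D$. Outside $\mathcal U$, the event defining $Q_b(t)$ implies that $W(T)=k$ for this family.

*The second bound.* By Markov's inequality, $|B|\le2D\theta$ except with probability $1/\theta$. For such $B$, Lemma 8 applies when $t-\pi_b\ge s_1$ and $C_1$ is large enough. It gives
$$Q_b(t)\le\frac2\theta+\frac{2+8\sqrt{\pi_bn}}{(t-\pi_b)k}.\tag{8}$$
If instead $t<\pi_b$, then $G_\theta^b\le t$ implies $\mathrm{Conf}_T(\varnothing\to b)\le t$. By Markov's inequality for the absolute deviation, this has probability at most $1/(2(\pi_b-t)\sqrt n)$. This proves the second bound.

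*The first bound.* If $\pi_b<3\theta/m$, then $t-\pi_b\ge3/40\ge s_1$ for small enough $c_1$, and (8) gives $Q_b(t)\le C/\sqrt\theta$.

Otherwise, condition on $x$, on all labels in $T$, and on the baskets with label $-b$. Let $V_a$ and $U_a$ count the occurrences of $a$ with labels $-b$ and $b$, respectively. The $N$ baskets with label $b$ are still independent. Each contains a given $a\in B$ with probability $q_a\le2\theta/(m\pi_b)\le2/3$.

Put $u_a:=k-V_a$ and $B':=\{a\in B:u_a>tk\}$. If $W(T)=k$, then some $a\in B'$ has $U_a=u_a$. No $a\in B'$ has $U_a>u_a$, since it would have support above $k$ and confidence above $t$. So Lemma 7 applies to $B'$ with $u=3k/8$.

For $M$ centered binomial variables with variances at most $v$, the expected maximum of their positive parts is at most $\sqrt{2v\ln(M+1)}+\ln(M+1)$ (Boucheron et al., 2013, Corollary 2.6, with Bernstein's inequality). Here we may take $v=2\theta N/(m\pi_b)$. We have $\mathbb Ev\le2\theta$ and $\mathbb E\ln(|B|+1)\le2L$. Averaging, with Cauchy–Schwarz, gives
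$$Q_b(t)\le1/\theta+C(\sqrt{\theta L}+L)/\theta\le C\sqrt{L/\theta}.\qquad■$$

For the rest of the paper, write
$$\Psi(\lambda):=\lambda^2+\frac{\sqrt m}\theta\ln\Big(1+\frac{\lambda\theta}{\sqrt m}\Big),\qquad\lambda_*:=\sqrt{L/\theta}.$$
The rate in Theorem 3 is $\min\{1,D\}\min\{1,\Psi(\lambda_*)\}$. Since $L\ge1$ and $\theta\le m$, we have $\Psi(\lambda_*)\ge(\ln2)/\sqrt\theta$.

**Proof** *(Of the upper bound in Theorem 3)* First let $D\le1$. For every $\theta\ge1$,
$$|F_{T+z}(x,b)-F_{T+z'}(x,b)|\le\sum_{a\in A,\ a\subseteq x}\Big(\mathbb 1_{[\#a=k]}+\frac2{\#a+1}\Big).$$
The right side of (3) is largest at $p_a=\theta/m$, and $p_a\mathbb E[1/(\#a+1)]\le1/m$. So the sum has expectation at most $Cd\sqrt\theta/m=CD/\sqrt\theta$, which suffices.

Now let $D>1$. If $L+\ln\theta>c_1\theta$, then $\Psi(\lambda_*)\ge c$ and the bound is trivial. Otherwise Lemma 9 gives
$$\mathbb E\Delta\le C\lambda_*s_1+C\int_0^1\min\Big\{\lambda_*,\frac{\sqrt m}{\theta s}\Big\}ds\le C\frac{L+\ln\theta}\theta+C\frac{\sqrt m}\theta\ln\Big(1+\frac{\lambda_*\theta}{\sqrt m}\Big).$$
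Since $(\ln\theta)/\theta\le1/\sqrt\theta$, this is at most $C\Psi(\lambda_*)$. Apply (5) and (2). ■

**Proof** *(Of the upper bound in Theorem 2(a))* The preceding proof gives $\mathrm{Gap}\le(C/\gamma)\min\{1,D\}\lambda_*$. This settles the cases $D\le1$ and $\theta\le\sqrt m$, in which $\lambda_*\le\sqrt m/\theta$.

It remains to prove a bound of order $\sqrt m/\theta$ when $\theta>\sqrt m$. Taking $c_0$ small and $m$ large, we may assume that (7) and Lemma 9 apply, that $s_1\le\gamma/64$, and that $\theta\ge32/\gamma$. We show that large jumps are rare, and that small jumps are offset by the slack between the two losses.

*Large jumps.* Let $\mathcal B:=\{\Delta\ge\gamma/8\}$. Levels $t$ within $\gamma/64$ of $\pi_b$ contribute at most $\gamma/16$ to $\Delta$ in total. Markov's inequality and Lemma 9 give
$$P(\mathcal B)\le\frac{C\ln(64/\gamma)}\gamma\cdot\frac{\sqrt m}\theta.\tag{9}$$
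Outside $\mathcal B$, the clipped margins in Lemma 6 lie within $\gamma/4$ of one another.

*Small jumps.* Let $\mathcal K$ be the event that $\mathcal B$ fails, $\mu>6/\theta$, and $\mathrm{mar}(T+\zeta,z)\le0$ for some $\zeta$. This event depends only on $(T,z)$. On $\mathcal K$, all the margins $\mathrm{mar}(T+\zeta,z)$ are at most $\gamma/4$.

Lemma 6 gives
$$\mu\le G_k^y-G_k^{-y}+2/\theta,\qquad\mathrm{mar}(T+\zeta,z)\ge G_\theta^y-G_k^{-y}-2/\theta.$$
So on $\mathcal K$ we have $G_k^y>G_\theta^y+2/\theta$. In particular, the itemset $a^*$ attaining $G_k^y$ has support exactly $k$ in $T$.

Suppose that $\mathcal K$ holds and $a^*\subseteq x'$. Then $F_{T+z'}(x,y)\ge G_k^y-1/\theta$, which has two consequences.

- We have $\mu'\ge\mu-4/\theta$, so $0<\mu'\le\gamma/4$.
- We have $F_{T+z'}(x,y)>G_\theta^y+1/\theta$, so the itemset attaining this score was inactive in $T$. It therefore has support exactly $\theta$ in $T+z'$, and it is contained in $x'$.

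Given $z$ and the unordered sample $T+z'$, each of the $m$ baskets is equally likely to be $z'$. At most $\theta$ of them are consistent with the second consequence. Using (7) for the first inequality,
$$\frac\theta{2m}\Big(P(\mathcal K)-\frac1\theta\Big)\le\mathbb E[\mathbb 1_{\mathcal K}\,p_{a^*}]=P(\mathcal K,\ a^*\subseteq x')\le\frac\theta m\,P(0<\mu'\le\gamma/4).\tag{10}$$

*Combining the two.* We claim that
$$\varphi(\mu)-\mathbb 1_{[\mu'>0]}\le\frac6{\gamma\theta}+\frac32\mathbb 1_{\mathcal B}+\frac14\mathbb 1_{\mathcal K}-\frac12\mathbb 1_{[0<\mu'\le\gamma/4]}.$$
This is clear on $\mathcal B$. Outside $\mathcal B$ there are three cases.

- If $\mu'\le0$, then either $\mu\le6/\theta$, or $\mathcal K$ holds and $\varphi(\mu)\le1/4$.
- If $0<\mu'\le\gamma/4$, then $\varphi(\mu)\le1/2$.
- If $\mu'>\gamma/4$, then the left side is at most zero.

By (10), the last two terms have total expectation at most $1/(4\theta)$. The result follows from (2) and (9). ■

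### 4.3 Lower Bounds

Our building block is a family of independent features whose largest count is concentrated in a short interval. We call these features *marks*, and we later build items from them.

For $0<q\le2/5$ and $0<\lambda\le1$, put
$$q_u:=\frac{qe^{-u}}{1-q+qe^{-u}},\qquad\sigma(q,\lambda):=\int_0^1q_{\lambda u}\,du=-\frac1\lambda\ln(1-q+qe^{-\lambda}).$$
For $0\le u\le1$ we have $q/e\le q_u\le q$ and $dq_u/du=-q_u(1-q_u)$. These facts and direct differentiation give
$$0\le q-\sigma\le\frac{q\lambda}2,\qquad\frac12\le\frac{\partial\sigma}{\partial q}\le2,\qquad\sigma(q,\lambda)-\sigma(q,2\lambda)\asymp q\lambda\quad(\lambda\le1/2).\tag{11}$$
With $p:=q_\lambda$, we also have the exponential tilting identity
$$P(\mathrm{Bin}(N,p)=i)=e^{-\lambda(i-\sigma N)}\,P(\mathrm{Bin}(N,q)=i).\tag{12}$$

A *block* has parameters $(\nu,q,\lambda,\alpha)$, where $\nu\in[n/4,n]$, $q\nu\in[k/4,k]$ and $\alpha\in\{1,p\}$. Thus $q\le2/5$ and $p\asymp q\asymp\theta/m$. The block has $\lceil R/\alpha\rceil$ marks, where
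$$R:=\rho\lambda\sqrt\theta\,e^{\lambda(q-\sigma)\nu}\le e^{\lambda^2\theta}$$
and $\rho\le1$ is a small absolute constant chosen below. Each of $N$ baskets carries each mark with probability $p$, and each mark is *eligible* with probability $\alpha$. All these choices are independent.

The count of a mark is the number of baskets carrying it. Let $M$ be the largest count of an eligible mark, with $M=-\infty$ if there is none. The *center* of the block is
$$\xi:=q\nu+\sigma(N-\nu).$$

**Lemma 10** *(Largest Count in a Block) Let $H\ge1$, let $\rho$ be sufficiently small, and let $\lambda^2\theta$ be sufficiently large in terms of $\rho$ and $H$.*

*(I) If $\nu/2\le N\le2\nu$ and $u\ge0$, the expected number of eligible marks with count at least $\xi+u$ is at most $C\rho e^{-\lambda u}$. The constant $C$ does not depend on $\rho$.*

*(II) If $|N-\nu|\le\sqrt m$ and $i\in[\xi,\xi+H/\lambda]$ is an integer, then with probability at least $c_H\rho\lambda$ we have $M=i$, attained by exactly one eligible mark.*

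**Proof** We may assume $R\ge1$, so that $R\le\alpha\lceil R/\alpha\rceil\le2R$. By (12), the expected number of eligible marks with count $i$ is between one and two times
$$\rho\lambda\,e^{-\lambda(i-\xi)}\cdot\sqrt\theta\,P(\mathrm{Bin}(N,q)=i).$$
Since $Nq\asymp\theta$, the local upper bound and a geometric sum give (I).

In (II), $|i-Nq|\le H/\lambda+q\sqrt m\le(H+2)\sqrt\theta$. The local lower bound shows that the displayed quantity is at least $c_H\rho\lambda$. Given that a particular mark is eligible and has count $i$, independence and (I) show that no other eligible mark reaches $i$ with probability at least $1-C\rho\ge1/2$. Sum over the marks. ■

We use Lemma 10 only with absolute constants $H$. Its requirement then reads $\lambda^2\theta\ge\ell_0$, for a large absolute constant $\ell_0$. To check that our constructions have at most $d$ itemsets, we use
$$\ell_0\le\lambda^2\theta\le L/9\quad\Longrightarrow\quad\frac m\theta e^{6\lambda^2\theta}\le\frac m\theta(e^L-e)=d.\tag{13}$$

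**Lemma 11** *(One-Sided Instances) For all $d\ge2$,*
$$\mathrm{Gap}\ge c\min\{1,D\}\min\{1,\lambda_*,\sqrt m/\theta\}.$$

**Proof** Take a one-sided instance, and let $M$ be the largest support in $T$ of an item of $x$. If $x$ is covered in $T+z'$, then it is covered in $T+z$. If $y=1$, $M=k$ and $y'=-1$, then it is covered only in $T+z$. By (2) and (4),
$$\mathrm{Gap}\ge\tfrac23P(y=1,\,M=k)-Ce^{-cm}.$$
The claimed bound is at least $c/m$, so the last term is negligible.

First use $\min\{d-1,\lfloor m/(3\theta)\rfloor\}$ items. Give each one-item basket probability $\theta/m$, and let the remaining positive baskets be empty. By (3), $P(y=1,M=k)\ge c\min\{1,D\}/\sqrt\theta$.

Now put $\lambda:=\min\{1,\lambda_*/3,\sqrt m/\theta\}$. If $\lambda^2\theta<\ell_0$, the first instance suffices. Otherwise, let the items be the marks of a block on the positive baskets, with $\nu=n/3$, $q\nu=k$ and $\alpha=p$. The eligible marks are those of $x$. By (13), $|A|\le d$.

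With probability at least $c$, the number $N$ of positive baskets in $T$ lies in $[\nu-\sqrt m,\nu]$. In that case $0\le k-\xi\le q\sqrt m\le3/\lambda$. Lemma 10(II) gives $P(y=1,M=k)\ge c\lambda$. ■

Lemma 11 completes the proof of Theorem 2(a).

To pass the plateau, we must cancel the dependence of the largest support on $N$. We pair a block on the positive baskets with a block on the negative baskets, so that their centers move in opposite directions at nearly equal speeds. Giving the blocks different tilts makes this possible while the confidence stays above the frequency of the positive label.

**The paired construction.** Let $\lambda_0$ be a small absolute constant and $r_0$ a large one. Choose $\pi=P(y=1)\in[0.45,0.5]$, a tilt $\lambda$, and an integer $J\ge0$ such that
$$\lambda\le\min\{\lambda_0,\lambda_*/3\},\qquad r:=\lambda\theta/\sqrt m\ge r_0,\qquad2^J/r\le1/16.$$
Then $\theta\ge\sqrt m\ge r$ and $\lambda^2\theta\ge r^2\ge\ell_0$. Put $\nu_+=\pi n$ and $\nu_-=(1-\pi)n$. For $t\in[\pi,\pi+1/8]$ define
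$$\kappa(t):=\sigma(kt/\nu_+,\,2\lambda)-\sigma(k(1-t)/\nu_-,\,\lambda).$$
By (11), $\kappa'(t)\asymp\theta/m$ and $-\kappa(\pi)\asymp\lambda\theta/m$. For small $\lambda_0$, the function $\kappa$ therefore vanishes at a point $\pi+s_*$ with $s_*\asymp\lambda$ and $s_*\le1/16$. For $0\le j\le J$, set
$$t_j:=\pi+s_*+2^j/r,\qquad\kappa_j:=\kappa(t_j)\asymp\frac{2^j}{\lambda\sqrt m}.\tag{14}$$
Also set $t_{-1}:=\pi$.

*Level $j$* consists of two blocks, and all blocks are independent.

- The positive baskets carry the marks of a block with parameters $(\nu_+,\,kt_j/\nu_+,\,2\lambda,\,p)$, where $p$ is that block's own mark probability. When $y=1$, its eligible marks are those carried by $x$.
- The negative baskets carry the marks of a block with parameters $(\nu_-,\,k(1-t_j)/\nu_-,\,\lambda,\,1)$.

There is one item for each pair $(u,v)$ of a positive and a negative mark from the same level. A basket contains this item if it carries $u$ or $v$. One further item belongs to exactly the negative baskets. Let $A$ consist of $\varnothing$ and the single items. Since $J+1\le r\le\lambda\sqrt\theta$, (13) gives
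$$|A|\le2+C(J+1)(m/\theta)e^{5\lambda^2\theta}\le d.$$

For a positive basket $x$, its *height* in a sample is the highest level of an active item in $x$, or $-1$ if there is none. Its height in $T+z$ is at least its height in $T+z'$.

**Lemma 12** *(Height Determines the Margin) Let $\varepsilon:=m^{-1/3}$. There is an event $\Omega$, depending only on $T$ and with $P(\Omega)\ge1-1/m$, on which the following hold.*

*(I) If $y=-1$, then $\mu,\mu'\ge1/4$.*

*(II) If $y=1$, then $\mu\ge\mu'-2/\theta$. In each of $T+z$ and $T+z'$, the margin at $z$ is within $C\varepsilon$ of $t_j+\pi-1$, where $j$ is the height of $x$ in that sample.*

**Proof** Let $N$ be the number of positive baskets in $T$. Let $\Omega$ be the event that $|N-\nu_+|\le\varepsilon m$ and no count exceeds the center of its block by more than $\varepsilon\theta$. There are at most $m$ blocks, each has $1/\alpha\le Cm$, and $\lambda\varepsilon\theta\ge m^{1/6}$. The Chernoff bound and Lemma 10(I) give
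$$P(\Omega^c)\le2e^{-cm^{1/3}}+Cm^2e^{-m^{1/6}}\le1/m.$$

On $\Omega$, an item of level $j$ occurs in at most $kt_j+C\varepsilon\theta$ positive baskets and at most $k(1-t_j)+C\varepsilon\theta$ negative baskets. This remains true after one basket is added, since $\varepsilon\theta\ge1$. If the item is active, its confidence for label $1$ is therefore within $C\varepsilon$ of $t_j$.

For a negative basket, the extra item is active and gives label $-1$ the score $1$. Label $1$ has score at most $5/8+C\varepsilon$. This proves (I).

For (II), note that
$$t_0-\pi\ge c(\lambda+1/r)\ge c\sqrt{\lambda/r}\ge cm^{-1/4},\tag{15}$$
which is much larger than $\varepsilon$. Every active item of a positive basket thus has higher confidence for label $1$ than $\varnothing$ has. The score of label $-1$ is therefore the fraction of negative labels in the sample, which is within $C\varepsilon$ of $1-\pi$. The score of label $1$ is within $C\varepsilon$ of $t_j$.

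Finally, the fraction of negative labels is no larger in $T+z$ than in $T+z'$. Lemma 6 gives $F_{T+z}(x,1)\ge F_{T+z'}(x,1)-2/\theta$. Hence $\mu\ge\mu'-2/\theta$. ■

**Lemma 13** *(One Basket Raises the Height) There are disjoint events $E_0,\dots,E_J$ with $P(E_j)\ge c\lambda2^{-j}$. On $E_j$ we have $y=1$, the height of $x$ in $T+z$ is $j$, and its height in $T+z'$ is less than $j$.*

**Proof** Condition on $y=1$ and on the labels of $T$. Put $w:=\nu_+-N$, and let $M_i^+$ and $M_i^-$ be the largest eligible counts in the two blocks of level $i$. These maxima are independent. The two centers of level $i$ satisfy
$$\xi_i^++\xi_i^-=k-\kappa_iw.$$
Let $E_j$ be the event that $y=1$ and the following four conditions hold:

1. $2^{-j-1}\sqrt m<w\le2^{-j}\sqrt m$.
2. $M_j^++M_j^-=k$, and exactly one eligible mark attains $M_j^+$.
3. $M_i^++M_i^-<k$ for all $i>j$.
4. The basket $z'$ is positive and does not carry the mark in condition 2.

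Condition 1 makes the events disjoint, and conditions 2–4 give the stated heights. We bound the probabilities in turn.

The interval in condition 1 has length at least $8\sqrt m/r\ge8$. By the local lower bound, condition 1 has probability at least $c2^{-j}$. Fix such a value of $w$. By (14), $\kappa_iw\asymp2^{i-j}/\lambda$.

For small $\lambda_0$, there are at least $c/\lambda$ integers $h$ in $[\xi_j^+,\xi_j^++\kappa_jw]$. For each of them, $k-h\in[\xi_j^-,\xi_j^-+\kappa_jw]$. Apply Lemma 10(II) to both blocks and sum over $h$. Condition 2 then has probability at least $c\rho^2\lambda$.

If $M_i^++M_i^-\ge k$, one of the two maxima exceeds its center by at least $\kappa_iw/2$. By Lemma 10(I), condition 3 fails with probability at most $C\rho\sum_{i>j}\exp(-c2^{i-j})$. These constants do not depend on $\rho$, and we fix $\rho$ so that this bound is at most $1/2$. Conditions 2 and 3 are independent given the labels.

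Given $T$ and $z$, condition 4 has probability at least $0.45\cdot0.6$. Multiplying the bounds proves the lemma. ■

**Proof** *(Of Theorem 2(b))* Put $\lambda:=\min\{\lambda_0,\lambda_*/3\}$ and $r:=\lambda\theta/\sqrt m$. It suffices to prove $\mathrm{Gap}\ge c\lambda$. If $r<r_0$, then $\sqrt m/\theta\ge\lambda/r_0$, and Lemma 11 gives the claim.

Otherwise, use the paired construction with $J=0$ and $\pi=1/2-\gamma$. For small $\gamma_0$ and large $C_0$, we have $s_*\ge c\lambda\ge4\gamma$.

On $\Omega$, a positive basket of height $-1$ has margin at most $-2\gamma+C\varepsilon<0$. One of height $0$ has margin at least $2\gamma-C\varepsilon\ge\gamma$. Negative baskets have no loss. Hence $\varphi(\mu)-\mathbb 1_{[\mu'>0]}\ge\mathbb 1_{E_0}$ on $\Omega$.

By (2) and Lemma 13, $\mathrm{Gap}\ge c\lambda-2/m$. The last term is negligible because $\lambda\ge r/\sqrt m$. ■

**Proof** *(Of the lower bound in Theorem 3)* Put $\lambda:=\min\{\lambda_*/3,c_2\gamma\}$ and $r:=\lambda\theta/\sqrt m$. Here $c_2$ is an absolute constant, small enough that $\lambda\le\lambda_0$ and that $s_*\le\gamma/2$ in the paired construction.

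Since $\Psi(3\lambda)\le9\Psi(\lambda)$ and $\Psi(\lambda)\ge\lambda^2$, we have $\Psi(\lambda)\ge c\gamma^2\min\{1,\Psi(\lambda_*)\}$. It therefore suffices to prove a lower bound of order $\min\{1,D\}\Psi(\lambda)$.

Let $r_1:=\max\{r_0,(16/\gamma)^4\}$. If $r<r_1$, then $\Psi(\lambda)\le2\lambda\le2r_1\min\{\lambda,\sqrt m/\theta\}$, and Lemma 11 gives the claim.

Otherwise, use the paired construction with $\pi=1/2$ and the largest $J$ such that $2^J/r\le\gamma/4$. All the values $t_j-1/2$ then lie in $[0,\gamma]$, where $\varphi$ has slope $1/\gamma$.

Let $\mathcal J$ consist of $0$ and the indices $j\le J$ with $2^j\ge\sqrt r$. Since $r\ge(16/\gamma)^4$, there are at least $\frac14\log_2r$ indices of the second kind. For each of them,
$$t_j-t_{j-1}=2^{j-1}/r\ge m^{-1/4}/2.$$
Together with (15), this shows that $t_j-t_{j-1}$ is much larger than $\varepsilon$ for every $j\in\mathcal J$. By Lemmas 12 and 13, on $\Omega$,
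$$\varphi(\mu)-\varphi(\mu')\ge\sum_{j\in\mathcal J}\frac{t_j-t_{j-1}}{2\gamma}\,\mathbb 1_{E_j}-\frac2{\gamma\theta}.$$

In expectation, the index $0$ contributes at least $c\lambda^2/\gamma$. Each other index contributes at least
$$\frac c\gamma\cdot\frac{2^j}r\cdot\lambda2^{-j}=\frac c\gamma\cdot\frac{\sqrt m}\theta.$$
Thus (2) gives
$$\mathrm{Gap}_\gamma\ge\frac c\gamma\Big(\lambda^2+\frac{\sqrt m}\theta\ln r\Big)-\frac2{\gamma\theta}-\frac2m\ge\frac c\gamma\Psi(\lambda).\qquad■$$

## 5. Related Works

**Association Rules.** The closest work is that of RLKM, from which we take the algorithm, the losses and the question. Theorem numbers refer to their working paper; related versions are Rudin et al. (2011, 2013). Their VC dimension bound is unaffected by our examples, but it is informative only when $d$ is smaller than $m$. Our examples also do not concern their adjusted confidence algorithm.

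Riondato and Upfal (2014) give sample sizes that suffice to approximate supports and confidences uniformly. Such guarantees leave open whether an itemset near the threshold is kept. Those itemsets are the source of the gaps studied here.

**Algorithmic Stability.** Identity (2) is the standard starting point of stability analysis (Bousquet and Elisseeff, 2002). The bounds for uniformly stable algorithms were sharpened by Feldman and Vondrák (2019) and Bousquet et al. (2020); see Nguyen-Cung and Nguyen (2026) for recent sharp results. They cannot repair (1), because it is the stability hypothesis that fails.

Randomizing a threshold is a known device, used for instance for reproducible heavy hitters by Impagliazzo et al. (2022). Proposition 5 is a direct application of that idea.

**Anti-Concentration.** A factor $\sqrt{\ln d}$ appears in Nazarov's bound on the Gaussian surface area of an intersection of $d$ halfspaces (see Klivans et al., 2008). It also appears in the sensitivity bound of Kane (2014) and in the bound for Gaussian maxima of Chernozhukov et al. (2015). Lemma 7 adapts the monotonicity argument of the last paper. Our blocks follow the independent examples that show those results to be tight.

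These ideas account for the rate $\sqrt{L/\theta}$. The plateau, its breakdown and the iterated logarithm come from the interaction between support and confidence, which is handled by Lemma 8, inequality (10) and the paired construction. Inequality (6) is a covariance argument of the familiar Margulis–Russo type, and (12) is Cramér's change of measure.

## 6. Conclusion

For max confidence classification with a fixed small margin and $\sqrt m\ll\theta\le m/10$, a minimum support threshold keeps the expected generalization gap at $O(\sqrt m/\theta)$ for exponentially many rules. This order is attained once $L\ge m/\theta$, and the guarantee breaks down at $L\asymp\gamma^2\theta$. A fixed threshold gives no vanishing bound that holds for all rule sets, whereas a randomized one does in expectation.

We have not determined the sharp dependence on $\gamma$ in every regime, and we have treated only $K_r=0$. We also leave open the corresponding rate for sequential event prediction. There the items that define rules compete as predictions themselves, so our constructions do not transfer directly.
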